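# The Accuracy–Fairness Frontier of PAC Learning from Corrupted Data

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversary who corrupts an $\alpha$-fraction of a training set can force an equal opportunity violation of order $\alpha/p$, where $p$ is the frequency of positive examples in the smaller protected group. This bound is tight for learners that must return a member of the hypothesis space. We determine the limits of arbitrary learners, up to constant factors and logarithms of the trusted sample size, and find them to be very different. If the clean problem is realizable and risk $r$ is acceptable, the optimal violation is of order $\min\{1,\alpha^2/(rp)\}$. Groups far smaller than the corrupted fraction can therefore be protected, all at once and without demographic information. With a clean unlabeled sample, the violation tends to zero while the risk tends to at most $\alpha/(1-\alpha)$. Our matching bounds also cover non-realizable problems. In the realizable case we characterize the hypothesis spaces for which no trusted data is needed, and we show that the gains disappear under nasty noise.

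## 1 Introduction

A fairness guarantee is only useful if it holds for the population on which a model is deployed. Training data may misrepresent that population because of errors, historical bias or deliberate manipulation. Small groups are the most exposed, since a few corrupted records can outnumber all of their genuine ones.

Konstantinov and Lampert (2022) made this concern precise in the malicious adversary model of Valiant (1985). They proved that corruption at rate $\alpha$ forces an equal opportunity deviation of order $\min\{1,\alpha/p\}$, even with unlimited data and a perfect classifier in the hypothesis space, and they gave matching upper bounds. They suggested that trusted data may be necessary for provable fairness, and asked whether the stronger nasty adversary can do more harm.

Their lower bounds concern *proper* learners, whose output lies in the hypothesis space. This leaves the underlying question open: how much fairness can *any* procedure guarantee on the clean distribution, and at what price in accuracy and trusted data?

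**Contributions** We answer this question for equal opportunity. Suppose that the hypothesis space has VC dimension $d$ and contains a classifier of risk at most $\nu$. The learner has a large corrupted dataset and $m\ge0$ clean unlabeled points, and must achieve risk $\nu+r$. For $r$ at least a constant multiple of $\alpha$ and $\nu+r$ at most a small constant, the optimal excess deviation is

$$
\Psi=\min\left\{1,\ \frac{\alpha}{p},\ \nu+\frac{\alpha}{rp}\Big(\nu+\min\Big\{\alpha,\frac dm\Big\}\Big)\right\}, \tag{1}
$$

up to constants and logarithmic factors in the term $d/m$ (Theorems 1 and 6). For realizable problems, where $\nu=0$, our results give the following picture.

- *Groups smaller than the corruption rate can be protected.* For $p=\alpha^{3/2}$, a proper learner can be made completely unfair. Our learner has risk and deviation $O(\alpha^{1/4})$, without trusted data and without reading the protected attribute.
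- *Clean unlabeled data makes fairness PAC learnable.* It starts to help at $m\approx d/\alpha$. In the limit, the deviation vanishes for every protected attribute, at risk at most $\alpha/(1-\alpha)$ (Theorem 7).
- *Without trusted data, one combinatorial parameter decides.* Vanishing deviation at risk $O(\alpha)$ is possible exactly when a variant of the star number is finite (Theorem 8).
- *Nasty noise is strictly more harmful than malicious noise.* It forces deviation of order $\min\{1,\alpha/p\}$ on all learners, for every $m$ (Theorem 3).

We also find the exact optimal value of the weighted objective "risk plus $\lambda$ times deviation" for small $\alpha$ and $\lambda\le1/4$. It is $\frac{\alpha}{2(1-\alpha)}\sqrt{1+\lambda/p}$, compared with $\Theta(\alpha(1+\lambda/p))$ for proper learners (Theorems 2 and 4).

## 2 Related work

**Fairness and data corruption** Besides Konstantinov and Lampert (2022), the closest work is that of Blum et al. (2024). They show that randomized post-processing reduces the accuracy lost to fairness constraints under malicious noise. Their constraints hold on the *corrupted* distribution, whereas we measure fairness on the clean one. Celis et al. (2021) study adversarial changes to the protected attribute. Hu et al. (2024) bound the effect of corruption on a group by the corruption within that group. Roh et al. (2020) use a trusted validation set empirically.

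**Learning against an adversary** With $\eta=\alpha/(1-\alpha)$, the optimal risk under malicious noise is $\eta$ for deterministic classifiers (Kearns and Li, 1993) and $\eta/2$ for randomized ones (Cesa-Bianchi et al., 1999; Blanc, 2026). Theorem 4 adapts Blanc's minimax argument and recovers his error bound at $\lambda=0$. For the nasty noise of Bshouty et al. (2002), clean unlabeled data improves the optimal risk by a constant factor (Blanc, 2026; Klivans et al., 2026). Blanc et al. (2026) show that the two noise models are essentially equivalent for distribution-free risk minimization. For fairness, we find that both unlabeled data and the choice of model change the answer by unbounded factors.

**One-sided guarantees** Our component-wise learners take greedy unions of hypotheses. Greedy covering is classical in learning theory (Blumer et al., 1989). Related methods control one type of error in reliable learning (Kalai et al., 2012), under test-time shift (Goldwasser et al., 2020) and with positive-only data (Lee et al., 2026). Theorem 8 uses a variant of the star number of Hanneke and Yang (2015) and their minimal-cover reasoning. Disagreement regions were applied to poisoning by Balcan et al. (2022). To our knowledge, the trade-off (1) is new, even for $\nu=m=0$.

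## 3 Preliminaries

### 3.1 Fairness-aware learning

The clean distribution $\mathbb P$ generates triples $(X,A,Y)\in\mathcal X\times\{0,1\}\times\{0,1\}$ of an input, a protected attribute and a label. A classifier is a map $g:\mathcal X\to[0,1]$ giving the probability of predicting $1$. We identify a deterministic classifier with the set on which it predicts $1$. The hypothesis space $\mathcal H$ consists of deterministic classifiers and has VC dimension at most $d$, where $d\ge1$. We assume the usual measurability conditions.

Write $P_{1a}=\mathbb P(Y=1,A=a)$. The risk, the false negative mass in group $a$, and the equal opportunity deviation (Hardt et al., 2016) are

$$
\mathcal R(g)=\mathbb E|g(X)-Y|,\qquad
\mathrm{FN}_a(g)=\mathbb E\big[(1-g(X))\mathbf 1\{Y=1,A=a\}\big],
$$

$$
\mathcal D(g)=\left|\frac{\mathrm{FN}_0(g)}{P_{10}}-\frac{\mathrm{FN}_1(g)}{P_{11}}\right|.
$$

We also write $\mathrm{FN}=\mathrm{FN}_0+\mathrm{FN}_1$ and $\mathrm{FP}=\mathcal R-\mathrm{FN}$. The letters $c,C$ denote positive universal constants.

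### 3.2 Learning against an adversary

A sample of size $n$ is drawn from $\mathbb P$, and each point is marked independently with probability $\alpha\in(0,1/2)$. A *malicious adversary* sees the distribution, the learner and the whole sample, and replaces the marked points arbitrarily. The result is $S^p=\{(x_i,a_i,y_i)\}_{i=1}^n$. A *nasty adversary* may also choose the marked set after seeing the sample, provided that its size has law $\mathrm{Bin}(n,\alpha)$. Adversaries are malicious unless stated otherwise. Throughout, $\eta=\alpha/(1-\alpha)\in[\alpha,2\alpha]$.

The learner also receives a *trusted sample* $U$ of $m\ge0$ independent draws from the input marginal $\mathbb P_X$. This sample is independent of $S^p$ and has no labels. We set $d/0=\infty$. The learner may be randomized and may return any classifier.

### 3.3 Multi-objective learning

Let $\mathcal H_\nu=\{h\in\mathcal H:\mathcal R(h)\le\nu\}$ and $\mathcal D_\nu=\inf_{h\in\mathcal H_\nu}\mathcal D(h)$. As $\nu$ varies, the pairs $(\nu,\mathcal D_\nu)$ trace the Pareto front of $\mathcal H$. The *component-wise* goal is to achieve $\mathcal R(g)\le\nu+r$ with a small excess deviation $\mathcal D(g)-\mathcal D_\nu$. The *weighted* goal is to minimize $L_\lambda(g)=\mathcal R(g)+\lambda\mathcal D(g)$.

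We denote by $\mathcal P(\nu,p)$ the set of distributions with

$$
\mathcal H_\nu\neq\emptyset,\qquad p\le P_{10}\le P_{11},\qquad P_{11}\ge1/4 .
$$

The last condition fixes the regime in which only one of the groups is rare. In the realizable case $\nu=0$, some hypothesis has zero risk and zero deviation. The learner knows $\mathcal H$ and the parameters $\alpha,\nu,p,r,\lambda$, but not $\mathbb P$. Our lower bounds hold for every $n$, and our upper bounds match them once $n$ is polynomially large.

## 4 Lower bounds

The results of this section are proved in Appendix A. We take $\mathcal X$ to be infinite.

### 4.1 Pareto lower bounds

**Theorem 1** *Let $d\ge1$, $m\ge0$, $0<p\le1/8$, $\nu\ge0$ and $r\ge\alpha$, with $\nu+r\le1/32$. There is a finite $\mathcal H$ of VC dimension at most $d$ with the following property. For every learner and every $n$, there are $\mathbb P\in\mathcal P(\nu,p)$ with $\mathcal D_\nu=0$ and an adversary such that, with probability at least $1/4$, the output $g$ satisfies*

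$$
\mathcal R(g)>\nu+r\qquad\text{or}\qquad\mathcal D(g)\ge c\,\Psi .
$$

*This holds even if $U$ contains the protected attributes and $g$ may use the attribute at prediction time.*

**Proof (Sketch)** Take $\nu=m=0$. There are $K\approx r/\alpha$ special inputs. One of them carries minority positives of mass about $\alpha/K$, and each of the others carries negatives of mass about $\alpha$. The adversary spends half of its budget on fake negatives at the first input, and half on fake positives at the others. All $K$ inputs then look alike. Accepting them all exceeds the risk budget, so the learner rejects minority positives of mass about $\alpha/K\approx\alpha^2/r$. ∎

A balanced version of this construction gives an exact constant for the weighted objective.

**Theorem 2** *Let $m=0$, $0<p\le1/8$, $0\le\lambda\le1/4$ and $\eta\le\sqrt{p(p+\lambda)}$. For every $\varepsilon>0$ there is a finite $\mathcal H$ such that, for every learner and every $n$, some $\mathbb P\in\mathcal P(0,p)$ and some adversary force*

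$$
\mathbb E\,L_\lambda(g)\ge\frac\eta2\sqrt{1+\lambda/p}-\varepsilon .
$$

### 4.2 Settings in which improper learning does not help

The demographic parity deviation is $\mathcal D^{par}(g)=|\mathbb E[g(X)\mid A=0]-\mathbb E[g(X)\mid A=1]|$.

**Theorem 3** *Let $0<p\le1/8$ and $\alpha\le1/32$. In each of the following settings there is a finite $\mathcal H$ such that every learner, for every $n$, can be forced with probability at least $1/4$ to have risk above $1/32$ or deviation at least $\frac1{16}\min\{1,\alpha/p\}$. In both, some hypothesis has zero risk and zero deviation.*

*(a) Equal opportunity against a nasty adversary, with $\mathbb P\in\mathcal P(0,p)$ and any $m$.*

*(b) Demographic parity against a malicious adversary, with $\mathbb P(A=0)=p$ and $m=0$.*

## 5 Upper bounds

We describe the learners here and give complete proofs in Appendix B.

### 5.1 Upper bound on the $\lambda$-weighted objective

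**Theorem 4** *Let $\lambda\ge0$, $\Lambda=1+\lambda/p$ and $\varepsilon,\delta\in(0,1)$. There is a learner that uses neither trusted data nor protected attributes and has the following guarantee. For every $\mathbb P\in\mathcal P(0,p)$, every adversary and $n\ge C\Lambda^3(d+\log(2/\delta))/\varepsilon^2$, with probability at least $1-\delta$,*

$$
L_\lambda(g)\le\mathrm{FP}(g)+\Lambda\,\mathrm{FN}(g)\le\frac\eta2\sqrt{1+\lambda/p}+\varepsilon .
$$

This matches Theorem 2, including the constant. The classifier in Theorem 4 is randomized. All remaining learners return deterministic classifiers.

### 5.2 Component-wise upper bounds

For an event $E$, define the rescaled empirical measure

$$
Q(E)=\frac{|\{i:(x_i,a_i,y_i)\in E\}|}{(1-\alpha)n}.
$$

For $F\subseteq\mathcal X$, let $Q^+(F)=Q(X\in F,Y=1)$ and $Q^+_a(F)=Q(X\in F,Y=1,A=a)$. Fix $\nu\in[0,1]$, $\delta\in(0,1)$, an integer $T\ge1$ and a large universal constant $C_0$. Set

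$$
\rho=\nu+2\eta,\qquad
\zeta=C_0\log(2m)\,\frac{d\log(2m)+\log(2/\delta)}{m},\qquad
\kappa=\nu+\min\{\eta,\zeta\},
$$

with $\zeta=\infty$ if $m=0$. The plausible hypotheses are

$$
W=\{h\in\mathcal H:Q(h(X)\ne Y)\le\rho\}.
$$

The *covering learner* starts from any $g=h_0\in W$. To *add* $h$ means to replace $g$ by $g\cup h$. If the learner ever has to choose from an empty set, it returns an arbitrary classifier.

**Phase 1: localization** If $\zeta\ge\eta$, set $V=W$. Otherwise let $\ell=\lceil\log_2(\rho/\kappa)\rceil$, and split $U$ into $\ell+1$ blocks of size $\lfloor m/(\ell+1)\rfloor$, with empirical distributions $U_0,\dots,U_\ell$. For $j=0,\dots,\ell$:

1. Let $t_j=2^{-j}\rho$, let $G_j$ be the current $g$, and set
$$V_j=\{h\in W:U_j(h\setminus G_j)\le5(t_j+\kappa)\}.$$
2. If $j<\ell$, keep adding hypotheses $h\in V_j$ with $Q^+(h\setminus g)>t_j/2$ until none is left.

Finally, set $V=V_\ell$.

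**Phase 2: covering** There are two versions.

- *Attribute-aware.* For each $a\in\{0,1\}$, first add a maximizer of $Q_a^+(h)$ over $V$. Then, $T$ times, add a maximizer of $Q_a^+(h\setminus g)$ over $V$.
- *Attribute-blind.* $T$ times, add a maximizer of $Q^+(h\setminus g)$ over $V$.

Neither version uses the attribute at prediction time.

**Theorem 5** *Let $\tau=\min\{\kappa,\eta/T\}$, $k=\lceil2\rho/\kappa\rceil+2T+3$ and $n\ge C(kd\log(2k)+\log(2/\delta))/\tau^2$. For every $\mathbb P$ with $\mathcal H_\nu\ne\emptyset$ and every adversary, with probability at least $1-\delta$,*

$$
\mathcal R(g)\le46\rho+88\,T\kappa ,
$$

*and the following holds for all $h\in\mathcal H_\nu$.*

*(a) For the attribute-aware version, $\mathrm{FN}_a(g)\le\mathrm{FN}_a(h)+3\eta/T$ for both $a$.*

*(b) For the attribute-blind version, $\mathbb P(Y=1,\ h(X)=1,\ g(X)=0)\le2\rho/T$.*

Choosing $T$ of order $r/\kappa$ gives our main upper bound, which matches Theorem 1.

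**Theorem 6** *Let $r\ge1000\alpha$. There is a learner such that, for all $n$ above a polynomial in $d,1/\alpha,1/\kappa,\log(2/\delta)$, every $\mathbb P\in\mathcal P(\nu,p)$ and every adversary, with probability at least $1-\delta$,*

$$
\mathcal R(g)\le\nu+r,\qquad
\mathcal D(g)-\mathcal D_\nu\le C\min\left\{1,\ \frac\alpha p,\ \nu+\frac{\alpha}{rp}\big(\nu+\min\{\alpha,\zeta\}\big)\right\}.
$$

**Discussion** In the realizable case, Theorem 5(b) says that $\mathrm{FN}(g)\le4\eta/T$. This statement does not involve $A$. It bounds the false negative rate of *every* subpopulation with positive mass at least $p$ by $4\eta/(Tp)$, including groups that are never recorded.

### 5.3 Upper bounds with vanishing unfairness

With enough unlabeled data, the risk can be brought down to $\eta$. This is the limit of Kearns and Li (1993) for deterministic classifiers with no fairness requirement.

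**Theorem 7** *Let $q\ge1$ and $\varepsilon,\delta\in(0,1)$. There is a learner that ignores the protected attribute and has the following guarantee once $n$ and $m$ exceed a polynomial in $d,q,1/\varepsilon,\log(2/\delta)$. If $Y$ is almost surely given by a union of at most $q$ hypotheses, then against every adversary, with probability at least $1-\delta$,*

$$
\mathrm{FN}(g)\le\varepsilon,\qquad\mathrm{FP}(g)\le\eta+\varepsilon .
$$

*In particular, $\mathcal D(g)\le\varepsilon/\min_aP_{1a}$ for all protected attributes simultaneously.*

The case $q=1$ is realizable learning. The learner runs in polynomial time whenever $\mathcal H$ can be enumerated and evaluated in polynomial time. This covers DNF formulas of constant width.

Some hypothesis spaces need no trusted data. Define the *anchored star number* $\mathfrak s(\mathcal H)$ as the supremum of all $s$ for which there are points $x_+,z_1,\dots,z_s$ and hypotheses $h_0,\dots,h_s$ with

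$$
h_i(x_+)=1\ \text{ for all } i,\qquad h_i(z_j)=1\iff i=j .
$$

It is $2$ for intervals on the line and infinite for halfplanes.

**Theorem 8** *Let $\mathcal H$ be any space of finite VC dimension, $m=0$, $0<p\le1/8$ and $\alpha\le r\le1/32$. Consider the distributions in $\mathcal P(0,p)$.*

*(a) If $r\le\alpha\,\mathfrak s(\mathcal H)/25$, then every learner can be forced, with probability at least $1/4$, to have $\mathcal R(g)>r$ or $\mathcal D(g)\ge c\min\{1,\alpha^2/(rp)\}$.*

*(b) If $r\ge12\alpha(\mathfrak s(\mathcal H)+1)$, then for all $\varepsilon,\delta\in(0,1)$, the attribute-blind covering learner with sufficiently large $T$ and $n$ has $\mathcal R(g)\le r$ and $\mathcal D(g)\le\varepsilon$ with probability at least $1-\delta$.*

### 5.4 Sketch of the upper bounds proofs

A malicious adversary can add evidence but cannot selectively remove it. Up to sampling error,

$$
\mathbb P(E)\le Q(E)\le\mathbb P(E)+\eta .
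$$

By the first inequality, genuine positives that $g$ rejects remain visible in the data. So if a greedy step finds little to cover, then little is missing. By the second inequality, the first hypothesis chosen for a group is within $\eta$ of optimal for that group. So if all $T$ steps find much to cover, then $g$ has overtaken every competitor.

Each step may also accept some negatives. Phase 1 reduces this cost from $O(\rho)$ to $O(\kappa)$. Once $g$ covers most of an accurate hypothesis, the remainder of that hypothesis has small probability, which can be tested without labels. Hypotheses that pass the test are cheap to add, and adding them halves the uncovered positive mass.

## 6 Discussion

**Implications of our results** For problems with little label noise, the $\alpha/p$ barrier comes from the restriction to proper learners. A learner can trade a controlled number of false positives for a much smaller number of false negatives. The trusted data that helps it further needs neither labels nor demographic information. Formula (1) also shows where this ends: if $\nu\ge r$, then $\min\{1,\alpha/p\}$ is optimal for all learners, with any amount of unlabeled data.

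**Extensions to other fairness notions** Theorem 3(b) rules out a direct analogue for demographic parity. In the realizable case, the option to defer restores one. Run the attribute-blind learner on $\mathcal H$, and again on the complements of its members with flipped labels. Accept if only the first output contains $x$, reject if only the second does, and defer otherwise.

A deferral requires an error by one of the two outputs, so the deferral rate is $O(\alpha+T\kappa)$. A wrong decision requires a false negative by one of them, so wrong decisions have mass at most $8\eta/T$. If deferred cases are decided correctly, the acceptance rate conditional on any event $E$ is within $8\eta/(T\,\mathbb P(E))$ of that of the perfect classifier. This covers demographic parity and equalized odds.

**Limitations** Apart from the remark after Theorem 7, our results are statistical rather than computational. We have not optimized $n$, and a logarithmic gap remains in the dependence on $m$. Theorems 5 and 6 assume that the adversary does not see $U$. The frontier for *labeled* trusted data remains open.

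# Supplementary Material

## Appendix A. Lower bounds proofs

### A.1 Two lemmas

We use the method of induced distributions (Kearns and Li, 1993) in the following form.

**Lemma 1** *Suppose that a measure $M$ of total mass at most $1+\eta$ satisfies $M\ge\mathbb P$ for every $\mathbb P$ in some family. Then there are adversaries under which $S^p$ has the same law for all members of the family.*

**Proof** Enlarge $M$ to have mass $1+\eta$. Replace each marked point by an independent draw from $(M-\mathbb P)/\eta$. The points of $S^p$ are then independent with law $(1-\alpha)\mathbb P+\alpha(M-\mathbb P)/\eta=(1-\alpha)M$. ∎

Now let $p\le1/8$ and $\nu+r\le1/32$. Choose numbers $b,\beta,\epsilon$ with

$$
0<\epsilon\le\beta\le b\le\nu+r,\qquad \epsilon\le p,\qquad \beta-\epsilon\le\nu,\qquad m(b-\beta)\le d/8, \tag{2}
$$

and let $K=\lceil8+8(\nu+r)/b\rceil$. Note that $Kb\le17(\nu+r)$.

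Take distinct inputs $x_+$ and $z_{ij}$, for $i\in[d]$ and $j\in[K]$. For $J\in[K]^d$, call the points $z_{iJ_i}$ *hidden*. Define $\mathbb P_{J,+}$ and $\mathbb P_{J,-}$ as follows. All $z_{ij}$ have attribute $0$.

- Each non-hidden $z_{ij}$ has mass $b/d$ and label $0$.
- Each hidden point has mass $\beta/d$. Under $\mathbb P_{J,+}$, a part $\epsilon/d$ of this mass has label $1$ and the rest has label $0$. Under $\mathbb P_{J,-}$, all of it has label $0$.
- The triple $(x_+,0,1)$ has mass $p$. The remaining mass, which is at least $11/32$, is on $(x_+,1,1)$.

Let $\mathcal H$ consist of $h_\emptyset=\{x_+\}$ and the sets $h_J=\{x_+,z_{1J_1},\dots,z_{dJ_d}\}$. Every hypothesis contains $x_+$ and at most one point of each row, so the VC dimension is at most $d$. Under $\mathbb P_{J,+}$, the hypothesis $h_J$ has risk $\beta-\epsilon\le\nu$ and no false negatives. Under $\mathbb P_{J,-}$, the hypothesis $h_\emptyset$ is perfect. All these distributions therefore lie in $\mathcal P(\nu,p)$ and have $\mathcal D_\nu=0$.

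**Lemma 2** *Suppose that the adversaries make the law of $S^p$ the same under all $\mathbb P_{J,\pm}$. Then for every learner there is one of these distributions under which, with probability at least $1/4$, $\mathcal R(g)>\nu+r$ or $\mathcal D(g)\ge\epsilon/(16p)$. The classifier may use the attribute, and $U$ may contain it.*

**Proof** Let $w=\epsilon/(p+\epsilon)\ge\epsilon/(2p)$. Say that $g$ *succeeds* on a distribution if its risk is at most $\nu+r$ and its deviation is less than $w/8$. Put $\gamma_a=g(x_+,a)$. Let $g_J$ and $\bar g$ be the averages of $g(\cdot,0)$ over the hidden points and over all $z_{ij}$, respectively.

**Step 1** The deviations of $g$ under $\mathbb P_{J,-}$ and $\mathbb P_{J,+}$ are

$$
\mathcal D_-=|\gamma_0-\gamma_1|,\qquad \mathcal D_+=|(1-w)\gamma_0+wg_J-\gamma_1| .
$$

Hence

$$
\mathcal D_++\mathcal D_-\ge w(\gamma_1-g_J). \tag{3}
$$

Suppose that $g$ succeeds on both. Since $P_{11}\ge1/4$, the risk bound gives $\gamma_1\ge7/8$, and (3) then gives $g_J>1/2$. The risk bound on the non-hidden points gives

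$$
\bar g\le\frac1K+\frac{\nu+r}{Kb}\le\frac18 .
$$

**Step 2** The two distributions $\mathbb P_{J,\pm}$ have the same marginal on $(X,A)$, so they induce the same law of $g$. Draw $J$ uniformly and draw $g$ from this law.

Fix a row $i$, and obtain $J'$ from $J$ by resampling $J_i$. The marginals for $J$ and $J'$ are at total variation distance at most $(b-\beta)/d$. By (2), the corresponding laws of $(S^p,U)$ are at distance at most $1/8$. If the data come from $J'$, then $J_i$ is uniform and independent of $g$. Therefore

$$
\mathbb E\big[g(z_{iJ_i},0)\,\mathbf 1\{\bar g\le\tfrac18\}\big]
\le\mathbb E\Big[\frac1K\sum_jg(z_{ij},0)\,\mathbf 1\{\bar g\le\tfrac18\}\Big]+\frac18 .
$$

Averaging over $i$ gives $\mathbb E[g_J\mathbf 1\{\bar g\le1/8\}]\le1/4$. By Step 1 and Markov's inequality, $g$ succeeds on both $\mathbb P_{J,\pm}$ with probability at most $1/2$. So for some $J$ and some sign, it fails with probability at least $1/4$. ∎

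### A.2 Pareto lower bounds proofs

**Proof of Theorem 1** We give three constructions and use the one with the largest bound.

**Constructions 1 and 2** In the family above, let $\epsilon=\min\{p,\alpha/(2K)\}$ and choose one of:

1. $b=\beta=\nu$, if $\nu>0$;
2. $b=\min\{\alpha/2,\ d/(8m)\}$ and $\beta=\epsilon$.

Since $K\ge8\alpha/b$, we have $\epsilon\le b$, and (2) holds in both cases.

Let $M$ agree with the distributions at $x_+$. At every $z_{ij}$, let it have negative mass $b/d$ and positive mass $\epsilon/d$. Then $M$ dominates all $\mathbb P_{J,\pm}$, and its total mass is $1+(b-\beta)+K\epsilon\le1+\alpha$. So Lemmas 1 and 2 apply. Since $\epsilon\ge\min\{p,\ \alpha b/(34(\nu+r))\}$, the better of the two choices forces a deviation of at least $cB_1$, where

$$
B_1=\min\left\{1,\ \frac{\alpha\,(\nu+\min\{\alpha,d/m\})}{(\nu+r)\,p}\right\}.
$$

**Construction 3** Suppose that $\nu>0$. Let $\epsilon=\min\{\alpha,\nu p\}$ and $w=\epsilon/(p+\epsilon)\le\nu$. Both $\mathbb P_+$ and $\mathbb P_-$ put mass

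$$
p\ \text{ on }(x_+,0,1),\qquad(1-w)(\tfrac12-p)\ \text{ on }(x_+,1,1),\qquad w(\tfrac12-p)\ \text{ on }(x',1,1).
$$

The remaining mass $1/2$ is on an input $z$ with attribute $0$. Under $\mathbb P_+$ a part $\epsilon$ of it is positive, and under $\mathbb P_-$ none is.

Let $\mathcal H=\{\{x_+\},\{x_+,x'\}\}$. Under $\mathbb P_+$, the first hypothesis has risk $\epsilon+w(\frac12-p)\le\nu$ and false negative rate $w$ in both groups. Under $\mathbb P_-$, the second is perfect. The pointwise maximum of the two distributions has mass $1+\epsilon$, and their marginals on $(X,A)$ agree. By Lemma 1, we can make $g$ have the same law under both.

Inequality (3) holds with $g(z,0)$ in place of $g_J$, and with $\gamma_1$ the true positive rate of group $1$. Success on both distributions would therefore imply $g(z,0)>1/2$, which contradicts the risk bound under $\mathbb P_-$. So the learner fails on one of them with probability at least $1/2$. This gives the bound $B_2/16$, where $B_2=\min\{\alpha/p,\nu\}$.

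**Conclusion** If $\nu\ge r$, then $B_1\ge\frac12\min\{1,\alpha/p\}\ge\Psi/2$. If $\nu<r$, then $\Psi\le B_2+2B_1$. ∎

**Proof of Theorem 2** Let $\Lambda=1+\lambda/p$, so that $\eta\le p\sqrt\Lambda$. Choose integers $0<j<K$ such that $t=j/(K-j)$ lies in $[\Lambda^{-1/2},2\Lambda^{-1/2}]$. For $J\subseteq[K]$ of size $j$, define $\mathbb P_J$ by placing

- mass $\eta/(2(K-j))$ on $(z_i,0,1)$ for each $i\in J$;
- mass $\eta/(2j)$ on $(z_i,0,0)$ for each $i\notin J$;
- mass $p-t\eta/2\ge0$ on $(x_+,0,1)$, and the rest on $(x_+,1,1)$.

Then $P_{10}=p$ and $P_{11}=1-p-\eta/(2t)\ge1-p-(p+\lambda)/2\ge1/4$. The sets $\{x_+\}\cup\{z_i:i\in J\}$ realize these distributions. The pointwise maximum of the $\mathbb P_J$ has mass $1+\eta$. By Lemma 1, we can make $g$ independent of a uniformly random $J$.

Since $\lambda\le P_{11}$,

$$
L_\lambda\ge\mathrm{FP}+\mathrm{FN}_0+\mathrm{FN}_1+\lambda\Big(\frac{\mathrm{FN}_0}p-\frac{\mathrm{FN}_1}{P_{11}}\Big)\ge\mathrm{FP}+\Lambda\,\mathrm{FN}_0 .
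$$

Let $u$ be the expected average of $g$ over $z_1,\dots,z_K$. Then

$$
\mathbb E\,L_\lambda(g)\ge\frac\eta2\Big(\frac ut+\Lambda t(1-u)\Big)\ge\frac{\eta}{2t}.
$$

Taking $t$ close to $\Lambda^{-1/2}$ proves the claim. ∎

### A.3 Proofs of the remaining lower bounds

**Proof of Theorem 3** (a) Use Lemma 2 with $d=1$, $\nu=0$, $r=1/32$ and $b=\beta=\epsilon=\min\{\alpha,p\}$. Condition (2) holds for every $m$, and $\mathbb P_{J,-}$ does not depend on $J$.

Under $\mathbb P_{J,+}$, the nasty adversary marks every copy of the hidden point. It marks each other point independently with probability $(\alpha-\epsilon)/(1-\epsilon)$, so the number of marks is $\mathrm{Bin}(n,\alpha)$. It changes the label of the hidden point to $0$ and leaves everything else intact. Under $\mathbb P_{J,-}$ it changes nothing. In all cases $S^p$ is a sample from $\mathbb P_{J,-}$, and Lemma 2 applies.

(b) Let $\epsilon=\min\{\alpha,p\}/2$. Start with groups of masses $p$ and $1-p$, each split equally between a positive input $x_+$ and a negative input $x_-$. Obtain $\mathbb P_\pm$ by moving mass $\epsilon$ of group $0$ from $x_\pm$ to a new input $z$, keeping its label. The hypotheses $\{x_+,z\}$ and $\{x_+\}$ are perfectly accurate and fair under $\mathbb P_+$ and $\mathbb P_-$, respectively.

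The pointwise maximum has mass $1+2\epsilon$, so Lemma 1 applies. Under $\mathbb P_\pm$,

$$
\mathcal D^{par}(g)=\frac\epsilon p\,|g(z)-g(x_\pm)| .
$$

Risk at most $1/32$ implies $g(x_+)-g(x_-)\ge1/2$. Every classifier therefore has risk above $1/32$ or deviation at least $\epsilon/(4p)$ under one of the two distributions. For one of them this has probability at least $1/2$. ∎

**Proof of Theorem 8(a)** Construction 2 with $d=1$ and $\nu=m=0$ has $b=\alpha/2$ and $K=\lceil8+16r/\alpha\rceil\le25r/\alpha\le\mathfrak s(\mathcal H)$. An anchored star of size $K$ supplies the inputs and hypotheses that it requires. ∎

## Appendix B. Upper bounds proofs

### B.1 Concentration tools

We use three standard facts (see Boucheron et al., 2005). Let $\mathcal F$ be a class of sets of VC dimension at most $v\ge1$, and let $\hat\mu$ be the empirical distribution of $N$ independent draws from $\mu$.

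- **(F1)** With probability at least $1-\delta$, $\ \sup_{F\in\mathcal F}|\hat\mu(F)-\mu(F)|\le C\sqrt{(v+\log(2/\delta))/N}$.
- **(F2)** With probability at least $1-\delta$, every $F\in\mathcal F$ satisfies $\hat\mu(F)\le2\mu(F)+\xi$ and $\mu(F)\le2\hat\mu(F)+\xi$, where $\xi=C(v\log(2N)+\log(2/\delta))/N$.
- **(F3)** The Rademacher complexity of $\mathcal F$ is $O(\sqrt{v/N})$. Rademacher complexity is unchanged by convex hulls and grows by at most a factor $O(L)$ under $L$-Lipschitz maps. For a class of $[0,B]$-valued functions with complexity $\mathfrak R$, all empirical means are within $O(\mathfrak R+B\sqrt{\log(2/\delta)/N})$ of their expectations, with probability at least $1-\delta$.

Let $\mathcal F_k$ consist of the sets $G'\setminus G$ and $\mathcal X\setminus G$, where $G$ and $G'$ are possibly empty unions of at most $k$ hypotheses. Let $\mathcal E_k$ consist of the events $\{X\in F,\ (A,Y)\in B\}$ for $F\in\mathcal F_k$ and $B\subseteq\{0,1\}^2$, together with the events $\{h(X)\ne Y\}$ for $h\in\mathcal H$. By Sauer's lemma, both classes have VC dimension $O(kd\log(2k))$.

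**Lemma 3** *If $n\ge C(kd\log(2k)+\log(2/\delta))/\tau^2$, then against every adversary, with probability at least $1-\delta/2$,*

$$
\mathbb P(E)-\tau\le Q(E)\le\mathbb P(E)+\eta+\tau\qquad\text{for all }E\in\mathcal E_k. \tag{4}
$$

**Proof** The pairs consisting of a clean point and its mark are independent and identically distributed. By (F1), the fraction of points that are unmarked and lie in $E$ is within $\tau/4$ of $(1-\alpha)\mathbb P(E)$ for all $E$, and the marked fraction is at most $\alpha+\tau/4$. The marked points contribute between none and all of their number to any event. Dividing by $1-\alpha\ge1/2$ gives (4). ∎

### B.2 Upper bound on the $\lambda$-weighted objective

**Proof of Theorem 4** We follow the minimax approach of Blanc (2026), with asymmetric costs. Put

$$
\sigma=\frac{\sqrt\Lambda}2,\qquad \mathrm{cost}(u,0)=u,\qquad \mathrm{cost}(u,1)=\Lambda(1-u),\qquad \varphi(v)=\min\Big\{1,\frac{\sigma v}{1-v}\Big\},
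$$

with $\varphi(1)=1$. For all $v\in[0,1]$,

$$
(1-v)\varphi(v)\le\sigma v,\qquad\Lambda v(1-\varphi(v))\le\sigma(1-v). \tag{5}
$$

The first inequality is immediate. The second follows from $1-t\le1/(4t)$ with $t=\sigma v/(1-v)$.

For $h\in\mathcal H$, define a function that is affine in $g$ by

$$
\Gamma(g,h)=\sum_{i:\,h(x_i)=y_i}\mathrm{cost}(g(x_i),y_i)-\sigma\,|\{i:h(x_i)\ne y_i\}| .
$$

Keep one hypothesis for each of the finitely many labelings that $\mathcal H$ induces on the sample. For a distribution $\pi$ on these hypotheses, let $g_\pi(x)=\varphi(\mathbb E_{h\sim\pi}h(x))$. Applying (5) to each sample point gives $\mathbb E_{h\sim\pi}\Gamma(g_\pi,h)\le0$.

The vectors $\Gamma(g_\pi,\cdot)$ form a compact set. By the minimax theorem, some convex combination $g$ of the $g_\pi$ satisfies $\Gamma(g,h)\le0$ for all $h$. The learner returns this $g$.

The perfect hypothesis agrees with every unmarked point. Hence the total cost of $g$ on the unmarked points is at most $\sigma$ times the number of marked points.

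The map $\varphi$ is $9\sigma$-Lipschitz and the cost is $\Lambda$-Lipschitz. Apply (F3) to the functions $\mathbf 1\{\text{unmarked}\}\,\mathrm{cost}(g(X),Y)$ for $g\in\mathrm{conv}(\varphi\circ\mathrm{conv}\,\mathcal H)$, and apply (F1) to the marks. With probability at least $1-\delta$,

$$
(1-\alpha)\big(\mathrm{FP}(g)+\Lambda\,\mathrm{FN}(g)\big)\le\sigma\alpha+C\Lambda^{3/2}\sqrt{(d+\log(2/\delta))/n}.
$$

Finally, $\mathcal D(g)\le\mathrm{FN}(g)/p$, so $L_\lambda(g)\le\mathrm{FP}(g)+\Lambda\,\mathrm{FN}(g)$. ∎

### B.3 Component-wise upper bounds

**Proof of Theorem 5** Assume (4). Since $\tau\le\eta$,

$$
\mathcal H_\nu\subseteq W,\qquad\mathcal R(h)\le\nu+3\eta\le2\rho\quad\text{for all }h\in W. \tag{6}
$$

Initially $Q^+(\mathcal X\setminus g)\le\rho$. Each addition in Phase 1 reduces this quantity by more than $t_j/2$, and $t_j>\kappa$ for $j<\ell$. So Phase 1 makes at most $2\rho/\kappa$ additions. Thus $g$ is always a union of at most $k$ hypotheses, and (4) applies to all the sets below.

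**Step 1** We claim that at the end of Phase 1,

$$
\mathcal H_\nu\subseteq V,\qquad\mathcal R(g)\le46\rho,\qquad\mathbb P(X\in h\setminus g,\ Y=0)\le22\kappa\quad\text{for all }h\in V. \tag{7}
$$

If $\zeta\ge\eta$, this follows from (6), because $\nu+3\eta\le3\kappa$.

Now suppose that $\zeta<\eta$, so that $\kappa=\nu+\zeta$. For large $C_0$ we have $\kappa\ge3/m$. Since $\rho\le3$, it follows that $\ell\le\lceil\log_2m\rceil$.

The set $G_j$ depends only on $S^p$ and the earlier blocks, so it is independent of block $j$. Given $G_j$, the class $\{h\setminus G_j:h\in\mathcal H\}$ has VC dimension at most $d$. By (F2) and a union bound, with probability at least $1-\delta/2$, for all $j$ and $h$,

$$
U_j(h\setminus G_j)\le2\,\mathbb P_X(h\setminus G_j)+\zeta,\qquad
\mathbb P_X(h\setminus G_j)\le2\,U_j(h\setminus G_j)+\zeta. \tag{8}
$$

Assume (8) as well. Fix $h\in\mathcal H_\nu$. We show by induction that $Q^+(h\setminus G_j)\le t_j$ and $h\in V_j$. The inequality holds for $j=0$. Whenever it holds for $j$, (4) gives

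$$
\mathbb P_X(h\setminus G_j)\le(t_j+\tau)+\mathrm{FP}(h)\le t_j+2\kappa .
$$

By (8), $U_j(h\setminus G_j)\le2t_j+5\kappa$, so $h\in V_j$. If $j<\ell$, the stopping rule then gives $Q^+(h\setminus G_{j+1})\le t_{j+1}$. This completes the induction and proves that $\mathcal H_\nu\subseteq V$.

In the other direction, (8) gives $\mathbb P_X(h\setminus G_j)\le11(t_j+\kappa)$ for every $h\in V_j$. For $j=\ell$ this is at most $22\kappa$, which is the third claim in (7).

For $j<\ell$ it is at most $22t_j$. Each addition therefore increases $\mathbb P_X(g)$ by at most $44$ times the amount by which it increases $Q^+(g)$. The total increase of $Q^+(g)$ is at most $\rho$. Hence $\mathcal R(g)\le\mathcal R(h_0)+44\rho\le46\rho$, and (7) is proved.

**Step 2** Phase 2 makes at most $2(T+1)\le4T$ additions. By (7), each increases the risk by at most $22\kappa$. This gives the risk bound.

**Step 3** We prove (a). Fix $a$ and $h\in\mathcal H_\nu\subseteq V$, and let $g$ be the final output. The *gain* of a greedy step is the maximum value attained in it.

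Suppose first that one of the $T$ steps for group $a$ has gain at most $2\eta/T$. The hypothesis $h$ was available at that step, and $g$ only grows. So $Q_a^+(h\setminus g)\le2\eta/T$, and (4) gives

$$
\mathrm{FN}_a(g)\le\mathrm{FN}_a(h)+2\eta/T+\tau\le\mathrm{FN}_a(h)+3\eta/T .
$$

Otherwise the $T$ gains sum to more than $2\eta$. Before these steps, $g$ already contained a maximizer of $Q_a^+$ over $V$. Therefore

$$
Q_a^+(\mathcal X\setminus g)\le Q_a^+(\mathcal X\setminus h)-2\eta .
$$

Using both sides of (4) and $\tau\le\eta/T$,

$$
\mathrm{FN}_a(g)\le\mathrm{FN}_a(h)-\eta+2\tau\le\mathrm{FN}_a(h)+\eta/T .
$$

**Step 4** We prove (b). The $T$ gains sum to at most $\rho$, so one of them is at most $\rho/T$. As in Step 3, $Q^+(h\setminus g)\le\rho/T$ for every $h\in\mathcal H_\nu$. By (4), the corresponding clean mass is at most $\rho/T+\tau\le2\rho/T$. ∎

**Proof of Theorem 6** We may assume that $r\le1$, since otherwise the constant classifier $1$ suffices. We give two learners and run the one with the better guarantee. This choice depends only on the known parameters.

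**A proper learner** As in Konstantinov and Lampert (2022), we use plug-in estimates. Return a member of $W$ that minimizes

$$
\left|\frac{Q_0^+(h)}{Q_0^+(\mathcal X)}-\frac{Q_1^+(h)}{Q_1^+(\mathcal X)}\right|,
$$

where $0/0=0$. Apply (4) with $k=1$ and $\tau=\eta$. Each numerator and denominator is within $2\eta$ of its clean value, and each ratio lies in $[0,1]$. So each ratio is within $4\eta/p$ of the true positive rate. By (6), the output has risk at most $\nu+3\eta\le\nu+r$ and deviation at most $\mathcal D_\nu+16\eta/p$.

If $r<500(\alpha+\nu)$, then $\nu>\alpha$ and $r<1000\nu$. The third term in the claimed minimum is then at least $\alpha/(1000p)$, so this learner suffices.

**The covering learner** Let $r\ge500(\alpha+\nu)$, and put $T=\lfloor r/(176\kappa)\rfloor$. Since $\kappa\le2(\alpha+\nu)$, we have $T\ge1$ and $T\ge r/(352\kappa)$. Also $46\rho\le r/2$, so Theorem 5 gives $\mathcal R(g)\le r$. By part (a), for every $h\in\mathcal H_\nu$,

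$$
\mathcal D(g)\le\max_a\frac{\mathrm{FN}_a(g)}{P_{1a}}
\le\max_a\frac{\mathrm{FN}_a(h)}{P_{1a}}+\frac{3\eta}{Tp}
\le\mathcal D(h)+4\nu+C\,\frac{\alpha\kappa}{rp}.
$$

The last step uses $\mathrm{FN}_1(h)/P_{11}\le4\nu$. Take the infimum over $h$, and note that $\kappa\le2(\nu+\min\{\alpha,\zeta\})$. ∎

### B.4 Upper bounds with vanishing unfairness

**Proof of Theorem 7** Put $\theta=\varepsilon/(2q)$, $k=\lceil2/\theta\rceil$ and $\tau=\varepsilon/(4k)\le\theta$. Let $n,m\ge C(kd\log(2k)+\log(2/\delta))/\tau^2$. Write $U$ also for the empirical distribution of the trusted sample. With probability at least $1-\delta$, (4) holds and $|U(F)-\mathbb P_X(F)|\le\tau$ for all $F\in\mathcal F_k$.

Start with $g=\emptyset$. For as long as possible, add some $h\in\mathcal H$ with

$$
Q^+(h\setminus g)\ge\max\{\theta,\ U(h\setminus g)-2\tau\}. \tag{9}
$$

Since $Q$ has total mass at most $2$, there are at most $k$ additions.

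Let $h$ be one of the hypotheses whose union gives $Y$. Almost every point of $h$ is positive, so at all times

$$
Q^+(h\setminus g)\ge\mathbb P_X(h\setminus g)-\tau\ge U(h\setminus g)-2\tau .
$$

At termination, (9) fails for $h$, and therefore $Q^+(h\setminus g)<\theta$. Applying (4) and summing over these hypotheses gives $\mathrm{FN}(g)\le q(\theta+\tau)\le\varepsilon$.

The pieces $h\setminus g$ added during the run partition the output. Summing (9) over them gives

$$
\mathbb P_X(g)\le U(g)+\tau\le Q^+(g)+(2k+1)\tau\le\mathbb P(X\in g,Y=1)+\eta+(2k+2)\tau .
$$

Hence $\mathrm{FP}(g)\le\eta+\varepsilon$. ∎

**Proof of Theorem 8(b)** Work on the event (4) from the proof of Theorem 5. Part (b) of that theorem gives $\mathcal D(g)\le4\eta/(Tp)\le\varepsilon$ for large $T$. It remains to bound the risk independently of $T$.

Let $h^*$ be a perfect hypothesis. By (6), $g$ is a finite union of hypotheses of risk at most $3\eta\le1/8$. Among them, choose a minimal family $f_1,\dots,f_u$ that covers $g\setminus h^*$. By minimality, there are points $z_1,\dots,z_u\notin h^*$ such that $f_i(z_j)=1$ exactly when $i=j$.

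Since $\mathbb P(Y=1)\ge1/4$, each $f_i$ contains a random positive input with probability at least $1/2$. So some point $x_+\in h^*$ belongs to at least $u/2$ of the $f_i$. These hypotheses, their points $z_i$ and $h^*$ form an anchored star. Thus $u\le2\mathfrak s(\mathcal H)$, and

$$
\mathcal R(g)\le\mathrm{FN}(h_0)+\sum_{i=1}^u\mathrm{FP}(f_i)\le3\eta\,\big(2\mathfrak s(\mathcal H)+1\big)\le r,
$$

where $h_0$ is the learner's initial hypothesis. ∎
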